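# Increasing Momentum Beats Every SGD Schedule under Heavy-Tailed Noise: Tight Strongly Convex Rates without Gradient Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Yamada, Sato and Iiduka (2026) analyze unclipped stochastic gradient descent (SGD) when the gradient is $\nu$-Hölder and the noise has a bounded $p$-th moment. For strongly convex objectives they state the rate $T^{-(p-1)}$ when $\nu+1=p$, whereas clipping attains the minimax rate $T^{-2(p-1)/p}$. We determine how far this can be improved for projected methods on the bounded domains that their assumptions require. If the momentum stays bounded away from one, $T^{-(p-1)}$ is the exact last-iterate rate over all step-size schedules. Averaging improves it if and only if their condition $\nu+1\le p$ *fails*. We find the exact exponent in that case, and it is never the minimax one. In contrast, when the momentum increases to one, the last iterate attains the minimax rate in expectation. Increasing momentum is therefore polynomially faster than every choice of step sizes and averaging weights for SGD.

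## 1 Introduction

We study the problem
$$\min_{x\in K}f(x),$$
where $K\subset\mathbb R^d$ is compact and convex, and $f$ is strongly convex with its minimizer in the interior of $K$. The gradient is $\nu$-Hölder continuous, and the stochastic noise has a bounded $p$-th moment for some $p\in(1,2)$. Accuracy is measured by the expectation of the gap $f(\bar x)-f^\star$ at the output $\bar x$.

The minimax rate under such noise is $T^{-2(p-1)/p}$, and clipped SGD attains it (Zhang et al., 2020). Unclipped SGD reaches this rate under the weaker criterion $(\mathbb E[\mathrm{gap}^{p/2}])^{2/p}$, which discounts rare large errors (Fatkhullin et al., 2025; Liu, 2026). For the expected gap itself, the best rate we know of for unclipped SGD is $T^{-(p-1)}$. Liu (2025) proved it for projected SGD, and Yamada et al. (2026) state it for the last iterate when $\nu+1=p$.

These results do not say whether the slower rate is unavoidable. The fixed-coefficient lower bound of Fatkhullin et al. (2025) concerns convex problems on an unbounded domain, and those authors identify projection as an obstacle to extending it. We show that projection changes the answer, in a way that depends on both smoothness and momentum.

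**Table 1.** Strongly convex rates under heavy-tailed noise. The exponent $\gamma$ is defined in (1).

| Reference | Method | Criterion | Rate |
|---|---|---|---|
| Zhang et al. (2020) | clipped SGD | $\mathbb E[\mathrm{gap}]$ | $\Theta(T^{-2(p-1)/p})$ |
| Fatkhullin et al. (2025); Liu (2026) | SGD | $(\mathbb E[\mathrm{gap}^{p/2}])^{2/p}$ | $\mathcal O(T^{-2(p-1)/p})$ |
| Liu (2025) | projected SGD | $\mathbb E[\mathrm{gap}]$ | $\mathcal O(T^{-(p-1)})$ |
| Yamada et al. (2026) | SGD, $\nu+1\le p$ | $\mathbb E[\mathrm{gap}]$ | $\mathcal O(T^{-\nu})$ |
| **Theorems 3.1(i), 3.2(i)** | bounded momentum, last iterate | $\mathbb E[\mathrm{gap}]$ | $\Theta(T^{-(p-1)})$ |
| **Theorems 3.1(ii), 3.2** | bounded momentum, best averaging | $\mathbb E[\mathrm{gap}]$ | $\Theta(T^{-\gamma})$ |
| **Theorem 3.3** | increasing momentum, last iterate | $\mathbb E[\mathrm{gap}]$ | $\Theta(T^{-2(p-1)/p})$ |

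We make three contributions.

1. We prove lower bounds for all step-size schedules, all averaging weights, and all momentum schedules bounded away from one. They hold in dimension three, with no monotonicity or size restriction on the steps.
2. We match these bounds without logarithmic factors. In particular, averaged SGD beats $T^{-(p-1)}$ exactly when $\nu+1>p$.
3. We give an increasing momentum schedule whose last iterate is minimax optimal in expectation. We also show that this requires an interior minimizer, and that it matters which sequence is projected.

## 2 Preliminaries

**Notation.** The norm is Euclidean, $\Pi_K$ is the projection onto $K$, and $a^\pm:=\max\{\pm a,0\}$. We write $\mathbb E_t$ for expectation given the randomness before step $t$. The minimizer is $x^\star$, and $f^\star:=f(x^\star)$. Throughout, $p\in(1,2)$, $\nu\in(0,1]$, and
$$s:=p-1,\qquad \omega:=\max\{p,\nu+1\},\qquad \gamma:=\frac{(p-1)\omega}{(p-1)\omega+p(2-p)}.\tag{1}$$

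> **Algorithm 1: Projected SGD with momentum**
>
> **Input:** $z_1=x_1\in K$; deterministic $\eta_t>0$ and $\beta_t\in[0,1)$; deterministic weights $w_t\ge0$ with $\sum_{t\le T}w_t=1$.
>
> **For** $t=1,\dots,T$, draw $g_t=\mathsf G_{\xi_t}(x_t)$ with a fresh sample $\xi_t$ and set
> $$z_{t+1}=\Pi_K(z_t-\eta_tg_t),\qquad x_{t+1}=\beta_tx_t+(1-\beta_t)z_{t+1}.$$
>
> **Return** $\bar x=\sum_{t\le T}w_tx_t$.

This is the iterate-averaging form of momentum (Sebbouh et al., 2021). With constant parameters and no projection, it is Algorithm 1 of Yamada et al. (2026) with batch size one, and $z_t$ is their auxiliary sequence. With $\beta_t=0$ it is projected SGD.

**Assumption 2.1.** The set $K$ is compact and convex with diameter at most $D$. The function $f$ is differentiable and $\mu$-strongly convex on $K$. The ball of radius $R>0$ around $x^\star$ lies in $K$.

**Assumption 2.2.** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for all $x,y\in K$.

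**Assumption 2.3.** For all $x\in K$, $\mathbb E_\xi\mathsf G_\xi(x)=\nabla f(x)$ and $\mathbb E_\xi\|\mathsf G_\xi(x)-\nabla f(x)\|^p\le\sigma^p$.

These assumptions give $\nabla f(x^\star)=0$ and $\mathbb E_t\|g_t\|^p\le G^p$, where $G:=LD^\nu+\sigma$. We put $E_0:=D^{2-p}G^p$.

### 2.1 Tools for analysis on bounded domains

The first lemma is a form of an observation of Liu (2025). Its proof is in Appendix A.

**Lemma 2.1.** Let $u\in K$ be determined before step $t$, and let $a\ge p$. Then
$$\mathbb E_t\|z_{t+1}-u\|^2\le\|z_t-u\|^2-2\eta_t\langle\nabla f(x_t),z_t-u\rangle+2E_0\eta_t^p,$$
$$\mathbb E_t\|z_{t+1}-z_t\|^a\le D^{a-p}G^p\eta_t^p.$$

**Lemma 2.2.** Let $(M_t)$ be a finite sequence of real martingale differences.

(i) (von Bahr and Esseen, 1965.) For $a\in[1,2]$, $\mathbb E|\sum_tM_t|^a\le2\sum_t\mathbb E|M_t|^a$.

(ii) (Freedman, 1975.) If $|M_t|\le v$ and $\sum_t\mathbb E_tM_t^2\le v^2$ almost surely, then $\mathbb P(\max_k|\sum_{t\le k}M_t|\ge yv)\le2e^{-y/4}$ for all $y\ge0$.

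## 3 Main Results

### 3.1 Why the domain is bounded

For $p<2$, the condition $\nu+1\le p$ forces $\nu<1$. As Yamada et al. observe, no function on all of $\mathbb R^d$ is then both strongly convex and $\nu$-Hölder smooth. Their strongly convex results therefore need a bounded domain and a way to keep the iterates in it. Algorithm 1 projects $z_t$, and Proposition 3.4 treats the alternative of projecting $x_t$.

### 3.2 Bounded Momentum Case

Let $\mathbb B$ be the closed unit disk in $\mathbb R^2$, and let $K_0:=[-1,1]\times\mathbb B$.

**Theorem 3.1 (Lower Bounds for Bounded Momentum).** There are absolute constants $L,\sigma$ with the following property. For every $\nu$, $p$ and $\bar\beta\in[0,1)$, there are $c>0$ and $T_0$ such that, for every $T\ge T_0$ and every schedule with $\beta_t\le\bar\beta$:

(i) some instance has $\mathbb E[f(x_T)-f^\star]\ge c\,T^{-(p-1)}$;

(ii) for every choice of weights, some instance has $\mathbb E[f(\bar x)-f^\star]\ge c\,T^{-\gamma}$.

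Here an instance consists of a starting point, an objective and an oracle on $K_0$ satisfying Assumptions 2.1–2.3 with $\mu=1$ and $R=1/2$.

Appendix B.1 contains the proof. Both bounds are attained without momentum.

**Theorem 3.2 (Matching Upper Bounds for SGD).** Suppose that Assumptions 2.1–2.3 hold and $T\ge2$. Let $\beta_t=0$ and $n=\lfloor T/2\rfloor$.

(i) Take $\eta_t=\frac1{\mu(t+1)}$ for $t\le T-n$, and $\eta_t=\frac{T+1-t}{\mu Tn}$ afterwards. Then $\mathbb E[f(x_T)-f^\star]\le C\,T^{-(p-1)}$.

(ii) Suppose $\nu+1>p$. Take the constant step $\eta_t=T^{-\gamma(\nu+1/s)/\omega}$, and let $\bar x$ be the mean of the last $n$ iterates. Then $\mathbb E[f(\bar x)-f^\star]\le C\,T^{-\gamma}$.

The constant $C$ depends only on $\nu,p,\mu,L,\sigma,D,R$.

Appendix B.2 contains the proof. By (1), $\gamma=p-1$ when $\nu+1\le p$, and $p-1<\gamma<2(p-1)/p$ otherwise. Thus, in this setting, $\nu+1\le p$ describes exactly the region where averaging cannot improve the rate. It is not needed for convergence.

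Theorem 3.2 of Yamada et al. states a constant-step noise floor of order $\eta^p$ when $\nu+1=p$. That floor cannot hold here, since $\eta\asymp(\log T)/T$ would then contradict Theorem 3.1. The last display of their proof replaces a denominator $1-\rho$, which has order $\eta$, by $1-\beta$.

### 3.3 Increasing Momentum Case

**Theorem 3.3 (Minimax Rate with Increasing Momentum).** Suppose that Assumptions 2.1–2.3 hold. Take
$$\eta_t=\frac{D\,T^{(p-1)/p}}{G\,t},\qquad \beta_t=\frac{(t+1)^2}{(t+1)^2+E_1T^{1/p}},\qquad E_1:=\frac{6480\,DG}{\mu R^2}.$$
Then, for an absolute constant $C$,
$$\mathbb E[f(x_T)-f^\star]\le C\,\frac{D^2}{R^2}\,\frac{G^2}{\mu}\,T^{-2(p-1)/p}.$$

Appendix B.3 contains the proof. It uses smoothness only through the bound $\mathbb E_t\|g_t\|^p\le G^p$.

No algorithm has a better exponent, by the standard two-point argument (Zhang et al., 2020). On $K_0$, take $f_\pm(x)=\frac12\|x\mp\frac12T^{-s/p}e_1\|^2$ with oracles $x\mp T^{1/p}Je_1$, where $J$ is Bernoulli with mean $1/(2T)$. With probability at least $1/2$, all $T$ draws of $J$ vanish and the two problems are indistinguishable.

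**Proposition 3.4 (Limits of the Improvement).** Allow arbitrary $\eta_t>0$ and $\beta_t\in[0,1)$. There is $c>0$, depending only on $p$, such that the following hold.

(i) If $x^\star$ may lie on the boundary of $K_0$, then for any weights some instance has $\mathbb E[f(\bar x)-f^\star]\ge cT^{-(p-1)}$.

(ii) Suppose the update is replaced by $m_t=\beta_tm_{t-1}+(1-\beta_t)g_t$ and $x_{t+1}=\Pi_K(x_t-\eta_tm_t)$, with $m_0=0$. For $f(x)=x^2/2$ on $[-1,1]$ and $x_1=1$, some i.i.d. additive noise with $\sigma\le2$ gives $\mathbb E f(x_T)\ge cT^{-(p-1)}$.

Appendix B.4 contains the proof.

**Analytical framework.** Projection truncates a gradient at a level of order $1/\eta_t$. With short steps this level is high, and one rare shock spoils the output. Li et al. (2026) study this single-shock effect in detail for constant-step SGD. With long steps, frequent moderate shocks bias the average. The exponent $\gamma$ balances these two errors. Increasing momentum lets $z_t$ take long steps while $x_t$ moves by at most $(1-\beta_t)D$. In effect, the fixed projection then caps the velocity of $x_t$.

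**Summary of theoretical findings.** Accuracy $\epsilon$ costs $\Theta\big(\epsilon^{-1-\vartheta(2-p)/(p-1)}\big)$ samples, where

- $\vartheta=1$ for the last iterate with bounded momentum;
- $\vartheta=\min\{1,p/(\nu+1)\}$ for the best averaging with bounded momentum;
- $\vartheta=1/2$ for increasing momentum, which is minimax optimal.

For smooth objectives and $p=3/2$, the three rates are $T^{-1/2}$, $T^{-4/7}$ and $T^{-2/3}$.

## 4 Conclusion

On bounded domains, the strongly convex rate $T^{-(p-1)}$ of Yamada et al. cannot be improved within their range $\nu+1\le p$ by step sizes, averaging, or any fixed momentum. Outside that range, averaging closes part of the gap to clipping. Increasing momentum closes all of it.

The lower bounds concern deterministic schedules, nonnegative weights, and one sample per step. The oracles in Theorem 3.1 depend on the schedule and are discontinuous in $x$, as Assumption 2.3 permits. We do not know whether i.i.d. additive noise forces the exponent $\gamma$. The schedule in Theorem 3.3 requires the horizon and the problem parameters.

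## A Proofs of Lemmas in Section 2

**Lemma 2.1.** We have $\|z_{t+1}-z_t\|\le\min\{D,\eta_t\|g_t\|\}$, which gives the second inequality. The optimality condition of the projection gives
$$\|z_{t+1}-u\|^2\le\|z_t-u\|^2-2\eta_t\langle g_t,z_t-u\rangle+2\eta_t\langle g_t,z_t-z_{t+1}\rangle.$$
The last term is at most $2D^{2-p}(\eta_t\|g_t\|)^p$. Taking conditional expectations gives the first inequality. ∎

**Lemma 2.2.** Part (i) is quoted. Freedman's inequality bounds the probability in (ii) by $2\exp(-y^2/(2+2y))$, which is at most $2e^{-y/4}$ for $y\ge1$. For $y<1$ the claimed bound exceeds one. ∎

## B Proofs of Results in Section 3

When $\nu\ge s$, so that $\omega=\nu+1$, we use the scales
$$\delta:=T^{-\gamma/\omega},\qquad \eta_\star:=\delta^{\nu+1/s}.$$
Since $\omega/\gamma=1+\nu+1/s-s$, they satisfy
$$\delta^\omega=T^{-\gamma},\qquad T\eta_\star=\delta^{s-1},\qquad T\eta_\star^p=\delta^{s\omega}.\tag{2}$$

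### B.1 Proof of Theorem 3.1

We may assume $\nu\ge s$. Indeed, for $\nu<s$, an $s$-Hölder gradient on $K_0$ is $\nu$-Hölder with at most three times the constant, and $\gamma$ is unchanged.

Put $\alpha:=1-\bar\beta$, $\hat\eta_t:=\min\{\eta_t,1\}$ and $\kappa:=2^{14}$. Positive constants $c,C$ depend only on $\nu,p,\alpha$ and may change between lines. We call $\mathbb E[f(\bar x)-f^\star]$ the *error*.

#### Reduction to a scalar process

As in Drori and Shamir (2020), the noise is tailored to the schedule. The following lemma lets it depend on the whole history.

**Lemma B.1.** Run Algorithm 1 for $f_1$ on $[-1,1]$. Suppose that, given $g_1,\dots,g_{t-1}$, the variable $g_t$ has finite support, mean $f_1'(x_t)$, and central $p$-th moment at most $\sigma_1^p$. Then $f_1(x)+\frac12\|u\|^2$ has an oracle on $K_0$ satisfying Assumption 2.3 with $\sigma=\sigma_1+1$ under which the first coordinates of the iterates have the law of $(x_t)_{t\le T}$.

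*Proof.* The possible sequences $(g_1,\dots,g_{t-1})$, $t\le T$, are the nodes of a finite tree. We attach to each node a finite set of states $(y,u)\in\mathbb B\times\mathbb B$, which represent the last two coordinates of $z_t$ and $x_t$. The root gets $(0,0)$.

Process the other nodes one at a time, parents first. For a child $\mathsf n$ created at step $t$, choose $\zeta_{\mathsf n}\in\mathbb B$. Attach to it all states reached from its parent's states by step $t$ with gradient $u\pm\zeta_{\mathsf n}$.

The preimage of a point of $\mathbb B$ under $\Pi_{\mathbb B}$ is a point or a ray. Since $\eta_t>0$ and $\beta_t<1$, almost every $\zeta_{\mathsf n}$ makes the new values of $u$ differ from all those attached to earlier nodes. With such choices, $u$ identifies the node.

Suppose the query is $(x,u)$, where $u$ belongs to a non-leaf node whose scalar iterate is $x$. The oracle draws $g_t$, and hence a child $\mathsf n$, from the prescribed law. It returns $(g_t,u\pm\zeta_{\mathsf n})$ with an independent fair sign. At every other query it returns the exact gradient. This oracle is unbiased and has the stated moment bound. Projection onto $K_0$ acts separately on its two factors, which proves the claim. ∎

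It therefore suffices to construct scalar processes.

#### The steered oracle

We use two functions $F$, given by
$$F'(x)=x+\operatorname{sgn}(x)|x|^\nu\qquad\text{or}\qquad F'(x)=x+\kappa\operatorname{sgn}(x)\min\{|x|,\delta\}^\nu.\tag{3}$$
The first is the strongly convex test function of Yamada et al. Both are $1$-strongly convex and have an absolute Hölder constant. On $[-1,1]$, $F'(x)$ has the sign of $x$, and $|x|\le|F'(x)|\le(1+\kappa)|x|^\nu$.

The objective is $f(x)=F(x)-bx$, with $b\in\{0,\delta\}$. Let $Y_t$ be independent, finitely supported variables with $\mathbb EY_t=\eta_tb$ and $\mathbb E|Y_t/\eta_t|^p\le2^p$.

Let $\tilde z_t$ be the point between $0$ and $z_t$ that is closest to $z_t-\eta_tF'(x_t)$. Call step $t$ *steered* if $\tilde z_t\ne z_t-\eta_tF'(x_t)$, which implies $x_t\neq0$. The number $\tilde g_t:=(z_t-\tilde z_t)/\eta_t$ lies between $0$ and $F'(x_t)$.

Set $\theta_t:=|x_t|^p/2$ at steered steps and $\theta_t:=0$ otherwise. Using fresh independent randomness, draw a Bernoulli variable $B_t$ with mean $\theta_t$, and return
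$$g_t=\tilde g_t+\frac{B_t}{\theta_t}\big(F'(x_t)-\tilde g_t\big)-\frac{Y_t}{\eta_t}.$$
The middle term is omitted at unsteered steps.

The conditional mean of $g_t$ is $f'(x_t)$. The middle term has $p$-th moment at most
$$|F'(x_t)|^p\theta_t^{-s}\le2(1+\kappa)^p|x_t|^{p(\nu-s)}\le2(1+\kappa)^p.$$
Hence Lemma B.1 applies with an absolute $\sigma_1$. We call $B_t=1$ a *failure*. Without a failure, $z_{t+1}=\Pi_{[-1,1]}(\tilde z_t+Y_t)$.

**Lemma B.2.** Let $\Lambda_t:=2|z_t|+|x_t-z_t|\in[|x_t|,4]$ and $\hat Y_t:=\min\{|Y_t|,2\}$. Put $c_t:=\alpha/3$ at steered steps and $c_t:=\alpha\hat\eta_t/3$ otherwise. If step $t$ is not a failure, then
$$\Lambda_{t+1}\le(1-c_t)\Lambda_t+3\hat Y_t.$$

*Proof.* Let $d:=|z_t-\tilde z_t|=|z_t|-|\tilde z_t|$ and $e:=|x_t-z_t|$. We have $|z_{t+1}|\le|z_t|-d+\hat Y_t$ and
$$|x_{t+1}-z_{t+1}|=\beta_t|x_t-z_{t+1}|\le(1-\alpha)e+d+\hat Y_t.$$
Thus $\Lambda_{t+1}\le\Lambda_t-\alpha(d+e)+3\hat Y_t$.

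At a steered step, either $\tilde z_t=0$ or $x_t$ and $z_t$ have opposite signs. In both cases $|z_t|\le d+e$, so $\Lambda_t\le3(d+e)$. At an unsteered step, $d\ge\hat\eta_t|x_t|$. Then $\hat\eta_t|z_t|\le d+e$, so $\hat\eta_t\Lambda_t\le3(d+e)$. ∎

#### Windows

Each $x_t$ is a deterministic convex combination of $z_1,\dots,z_t$. Hence $\bar x=\sum_{t\le T}v_tz_t$ for a deterministic probability vector $v$. Define
$$I_t:=\Big\{k<t:\sum_{k<j<t}\eta_j\le\tfrac1{16}\Big\},\qquad V_k:=\sum_{t:\,k\in I_t}v_t.$$
Call $t$ *early* if $\sum_{j<t}\eta_j\le1/16$. If $t$ is not early, then
$$\tfrac1{16}\le\sum_{k\in I_t}\hat\eta_k\le2.\tag{4}$$

#### Rare shocks

**Lemma B.3.** (a) Some instance has error at least $c\big(\sum_{t\text{ early}}v_t\big)^\omega$.

(b) If a set $\mathcal A$ of steps satisfies $\sum_{k\in\mathcal A}\hat\eta_k^p\le2$, then some instance has error at least $c\sum_{k\in\mathcal A}\hat\eta_k^pV_k^\omega$.

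*Proof.* Use the first function in (3) with $b=0$, so that $f(x)-f^\star\ge|x|^\omega/2$.

Suppose that $z=1$ at some time and all $Y_t$ vanish from then on. Along the failure-free path, $\Lambda_t$ is nonincreasing and contracts by the factor $1-\alpha/3$ at each steered step. Since $\theta_t\le\min\{1,\Lambda_t\}/2$, we get $\sum_t\theta_t\le6/\alpha$. As $1-\theta\ge e^{-2\theta}$ on $[0,1/2]$, this path has probability at least $e^{-12/\alpha}$. Along it, $z_{t+1}\ge(z_t-2\eta_t)^+$.

For (a), take $x_1=1$ and all $Y_t=0$. On the failure-free path, all $z_t$ are nonnegative and $z_t\ge7/8$ at early times.

For (b), take $x_1=0$. For $k\in\mathcal A$, let $Y_k$ take each of the values $\pm\eta_k/\hat\eta_k$ with probability $\hat\eta_k^p/8$, and be zero otherwise. Let all other $Y_t$ vanish.

The event that $Y_k>0$ and all other $Y_t$ vanish has probability at least $\hat\eta_k^p/16$. On it, the process stays at zero until $z_{k+1}=1$. With conditional probability at least $e^{-12/\alpha}$, we then have $\bar x\ge\frac78V_k$. These events are disjoint, and summing over $k$ proves (b). ∎

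#### Frequent shocks

Let $\Gamma\ge\kappa$ be a constant. Call step $k$ *long* if $\eta_k\ge\Gamma\eta_\star$, and *short* otherwise.

**Lemma B.4.** There is a choice of $\Gamma$, depending only on $p$ and $\alpha$, such that the following holds for large $T$. If $\sum_{k\text{ long}}\hat\eta_kV_k\ge1/64$, then some instance has error at least $2^{-13}\delta^\omega$.

*Proof.* Use the second function in (3), with $b=\delta$ and $x_1=0$. Put $r:=\Gamma\delta^\nu$ and $\varepsilon:=\delta r^s\ge\delta^p$. For large $T$ we have $\delta\le r\le1/2$ and $\Gamma\eta_\star=r\delta^{1/s}\le1$.

At short steps let $Y_t:=\eta_t\delta$. At long steps let
$$Y_t:=rJ_t+(\eta_t-\hat\eta_t)\delta^{-s}J_t',$$
where $J_t$ and $J'_t$ are independent Bernoulli variables with means $\hat\eta_t\delta/r$ and $\delta^p$. Then $\mathbb EY_t=\eta_t\delta$. The moment condition holds because, at long steps,
$$\mathbb E(rJ_t/\eta_t)^p\le\delta(r/\eta_t)^s\le1,\qquad \mathbb E(\delta^{-s}J_t')^p\le1.$$
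Since $J_t'$ matters only when $\eta_t>1$, every step satisfies
$$Y_t\ge0,\qquad\mathbb E\hat Y_t\le3\hat\eta_t\delta,\qquad\mathbb E\hat Y_t^p\le5\hat\eta_t\varepsilon.\tag{5}$$

*Step 1: negative excursions are negligible.* We show that
$$\mathbb E\Lambda_t^p+\mathbb Ez_t^-\le C_1\varepsilon\quad\text{for all }t.\tag{6}$$
The constants in this step depend only on $p$ and $\alpha$, and not on $\Gamma$.

Combine Lemma B.2 and (5) with $(a+y)^p\le a^p+2a^sy+2y^p$. This gives
$$\mathbb E_t[\Lambda_{t+1}^p\mid B_t=0]\le(1-c_t)\Lambda_t^p+18\hat\eta_t\delta\Lambda_t^s+90\hat\eta_t\varepsilon\le(1-c_t/2)\Lambda_t^p+C\hat\eta_t\varepsilon.$$
The second step uses Young's inequality in the form $18\delta\Lambda_t^s\le\frac\alpha6\Lambda_t^p+C\delta^p$.

Let $\Phi_t:=\exp(-18\Lambda_t^p/\alpha)$. The definitions of $c_t$ and $\theta_t$ give $9c_t\Lambda_t^p/\alpha\ge\hat\eta_t\Lambda_t^p+3\theta_t$. Discard the failure event and apply Jensen's inequality to get
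$$\mathbb E_t\Phi_{t+1}\ge e^{-2\theta_t}\Phi_t\exp\big(\hat\eta_t\Lambda_t^p+3\theta_t-C\hat\eta_t\varepsilon\big)\ge\Phi_t\big(1+\theta_t+\hat\eta_t\Lambda_t^p-C\hat\eta_t\varepsilon\big).$$
Put $\Psi_t:=1-\Phi_t$. Since $\Lambda_t\le4$, we have $c\le\Phi_t\le1$ and $c\Lambda_t^p\le\Psi_t\le C\Lambda_t^p$. Thus, for a constant $c'\in(0,1)$,
$$\mathbb E_t\Psi_{t+1}\le(1-c'\hat\eta_t)\Psi_t-c'\theta_t+C\hat\eta_t\varepsilon.\tag{7}$$

Next let $\ell_1:=0$. Set $\ell_{t+1}:=2$ after a failure, and $\ell_{t+1}:=(1-\alpha)\ell_t$ otherwise. By induction, $z_t<0$ implies $x_t\le z_t+\ell_t$. This is trivial after a failure. Without one, $Y_t\ge0$ and $z_{t+1}<0$ force $z_t\le z_{t+1}<0$, so
$$x_{t+1}-z_{t+1}=\beta_t(x_t-z_{t+1})\le\beta_t\ell_t\le\ell_{t+1}.$$

Without a failure we therefore have
$$z_{t+1}^-\le\tilde z_t^-\le(1-\hat\eta_t)z_t^-+\ell_t.$$
Indeed, this is immediate if $z_t^-\le\ell_t$, and otherwise it follows from $F'(x_t)\le x_t\le-(z_t^--\ell_t)$. Hence $N_t:=z_t^-+2\ell_t/\alpha\le5/\alpha$ satisfies
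$$\mathbb E_tN_{t+1}\le(1-\alpha\hat\eta_t/2)N_t+5\theta_t/\alpha.\tag{8}$$

Adding $c'\alpha/5$ times (8) to (7) cancels $\theta_t$. So $X_t:=\mathbb E[\Psi_t+c'\alpha N_t/5]$ obeys $X_{t+1}\le(1-c\hat\eta_t)X_t+C\hat\eta_t\varepsilon$, with $X_1=0$. Induction gives $X_t\le C\varepsilon/c$, which proves (6).

Now fix $\Gamma:=\max\{\kappa,32C_1/\alpha^2\}$. Since $\varepsilon/r^p=\delta/r\le1/\Gamma$, Markov's inequality gives $\mathbb P(\Lambda_k\le\alpha r/4)\ge1/2$ for all $k$.

*Step 2: positive excursions bias the output.* Fix $t$ and a long step $k\in I_t$. Let $\mathcal E_k$ be the event that

- $\Lambda_k\le\alpha r/4$;
- $B_k=0$, $J_k=1$ and $J_k'=0$;
- $J_j=0$ for every long step $j$ with $k<j<t$.

For fixed $t$ these events are disjoint. Apart from $J_k=1$, each of the four conditions has conditional probability at least $1/2$. Thus $\mathbb P(\mathcal E_k)\ge\hat\eta_k\delta/(16r)$.

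On $\mathcal E_k$ we have $z_{k+1}\in[\frac78r,\frac98r]$ and $x_{k+1}\in(0,\frac98r]$. We claim that, for $k<j\le t$,
$$0<x_j\le2r,\qquad \tfrac78r-3r\sum_{k<i<j}\eta_i\le z_j\le\tfrac98r+\delta\sum_{k<i<j}\eta_i.$$
Suppose this holds at some $j<t$. Then $0<F'(x_j)\le2r+\kappa\delta^\nu\le3r$. Since $k\in I_t$, we get $z_j-\eta_jF'(x_j)>r/2$, so step $j$ is unsteered and cannot fail. Also $\eta_j\le1/16$, so $0\le Y_j\le\eta_j\delta$. The claim follows at $j+1$.

Thus $z_t\ge r/2$ on $\mathcal E_k$, and
$$\mathbb Ez_t^+\ge\frac\delta{32}\sum_{k\in I_t,\ k\text{ long}}\hat\eta_k.$$
Average with the weights $v_t$ and use (6). Since $r\to0$, for large $T$ we get
$$\mathbb E\bar x\ge2^{-11}\delta-C_1\delta r^s\ge2^{-12}\delta.$$

*Step 3: the cost of the bias.* For $x\ge2^{-13}\delta$, we have $f'(x)\ge2\delta^\nu-\delta\ge\delta^\nu$. Since $f'(0)<0$, the minimizer lies in $(0,2^{-13}\delta)$, so $R=1/2$ is valid. By Jensen's inequality, the error is at least
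$$f(\mathbb E\bar x)-f(2^{-13}\delta)\ge2^{-13}\delta^{1+\nu}.\qquad∎$$

#### Completion of the proof

For (i), we have $v_T\ge\alpha$. If $T$ is early, Lemma B.3(a) gives a constant error. Otherwise apply Lemma B.3(b) with $\mathcal A=I_T$. Here $V_k\ge\alpha$, while (4) and Hölder's inequality give $16^{-p}T^{-s}\le\sum_{k\in I_T}\hat\eta_k^p\le2$.

For (ii), Lemma B.3(a) suffices if the early times have weight at least $1/2$. Otherwise (4) gives $\sum_k\hat\eta_kV_k\ge1/32$. If the long steps contribute at least $1/64$ to this sum, apply Lemma B.4.

In the remaining case the short steps contribute at least $1/64$. By (2), $T(\Gamma\eta_\star)^p\le2$ for large $T$, so Lemma B.3(b) applies to them. Using $\omega\ge p$, Hölder's inequality and (2),
$$\sum_{k\text{ short}}\eta_k^pV_k^\omega\ge(\Gamma\eta_\star)^{p-\omega}\sum_{k\text{ short}}(\eta_kV_k)^\omega\ge c\,\frac{T\eta_\star^p}{(T\eta_\star)^\omega}=c\,T^{-\gamma}.\qquad∎$$

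### B.2 Proof of Theorem 3.2

Translate so that $x^\star=0$, and put $h:=f-f^\star$ and $t_0:=T-n+1$. Since $h\le GD$, we may assume that $T$ is large. Here $x_t=z_t$, and
$$\langle\nabla f(x),x\rangle\ge\max\{h(x),\mu\|x\|^2\}.\tag{9}$$
Lemma 2.1 therefore gives
$$\mathbb E\|x_{t+1}\|^2\le(1-2\mu\eta_t)\mathbb E\|x_t\|^2+2E_0\eta_t^p.\tag{10}$$

**Part (i).** The two-stage schedule follows Liu (2026), and the comparison of suffix averages follows Shamir and Zhang (2013).

Induction in (10) gives $\mathbb E\|x_t\|^2\le\max\{2D^2,2E_0\mu^{-p}\}(t+1)^{-s}$ for $t\le t_0$. Let $\eta:=1/(\mu T)$, and for $j\le n$ define
$$H_j:=\mathbb Eh(x_{T+1-j}),\qquad A_j:=\frac{\sum_{i\le j}iH_i}{\sum_{i\le j}i}.$$
Sum Lemma 2.1 over the last $j$ steps with $u=x_{T+1-j}$, and over the last $n$ steps with $u=0$. By convexity,
$$A_j-H_j\le E_0(\eta j/n)^s,\qquad A_n\le\frac{\mathbb E\|x_{t_0}\|^2}{\eta(n+1)}+E_0\eta^s\le CT^{-s}.$$
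Since $A_{j-1}-A_j=\frac2{j-1}(A_j-H_j)$, we conclude that
$$H_1=A_1\le A_n+4E_0\eta^sn^{-s}\sum_{j=2}^nj^{s-1}\le CT^{-s}.$$

**Part (ii).** The step is $\eta=\eta_\star$. By (2), $\eta T$ is a positive power of $T$. So (10) gives
$$\mathbb E\|x_{t_0}\|^2\le D^2e^{-\mu\eta T}+E_0\eta^s/\mu\le C\delta^{1+s\nu}\le C\delta^{2s},\tag{11}$$
where we used $1+s\nu\ge1+s^2\ge2s$.

Put $r:=\delta^\nu$. Let $\psi(x):=\|x\|^2/(2r)$ for $\|x\|\le r$, and $\psi(x):=\|x\|-r/2$ otherwise. Its gradient $x/\max\{r,\|x\|\}$ has norm at most one and is $1/r$-Lipschitz. Hence
$$\psi(x-y)\le\psi(x)-\langle\nabla\psi(x),y\rangle+2r^{-s}\|y\|^p.$$
Define
$$Q_t:=\frac{\langle\nabla f(x_t),x_t\rangle}{\max\{r,\|x_t\|\}},\qquad Q:=\frac1n\sum_{t=t_0}^TQ_t,\qquad M_t:=\psi(x_{t+1})-\mathbb E_t\psi(x_{t+1}).$$
Projection does not increase the norm, and $(\eta/r)^s=\delta$. Thus $\psi(x_{t+1})\le\psi(x_t)-\eta Q_t+2G^p\eta\delta+M_t$. Summing gives
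$$0\le Q\le2G^p\delta+\frac{\|x_{t_0}\|+|\sum_{t=t_0}^TM_t|}{\eta n}.$$
Since $\psi$ is $1$-Lipschitz, Lemma 2.1 gives $\mathbb E|M_t|^\omega\le C\eta^p$. By Lemma 2.2(i), (2) and (11), the numerator has $\omega$-th moment at most $C\delta^{s\omega}$. The denominator has order $\delta^{s-1}$, so
$$\mathbb EQ^\omega\le C\delta^\omega.\tag{12}$$

Write $\bar x=y+y'$, where $y:=\frac1n\sum_{t=t_0}^Tx_t\mathbf 1\{\|x_t\|\le r\}\in K$. Convexity and (9) give $h(y)\le rQ$ and $\|y'\|\le Q/\mu$.

Move from $y$ in the direction $-\nabla f(y)$ by the distance $(\|\nabla f(y)\|/L)^{1/\nu}\le\|y\|\le r$. For large $T$ we have $2r\le R$, so the new point lies in $K$. Apply the Hölder descent inequality
$$h(y+a)\le h(y)+\langle\nabla f(y),a\rangle+\tfrac L\omega\|a\|^\omega$$
to this move. Since $h\ge0$, it gives $\|\nabla f(y)\|^{\omega/\nu}\le Ch(y)$. Apply it again with $a=y'$, and use Young's inequality:
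$$h(\bar x)\le C\big(h(y)+\|y'\|^\omega\big)\le C\big(\delta^\nu Q+Q^\omega\big).$$
By (12), $\mathbb Eh(\bar x)\le C\delta^\omega=CT^{-\gamma}$. ∎

### B.3 Proof of Theorem 3.3

The proof starts from the convexity inequality behind quasi-monotone methods and anytime online-to-batch conversion (Nesterov and Shikhman, 2015; Cutkosky, 2019). It compares $z_t$ with a moving point on the far side of the minimizer. This is related to the use of descent directions as comparators by Cutkosky et al. (2023).

Translate so that $x^\star=0$, and let $h_t:=f(x_t)-f^\star$. Define
$$\rho:=\frac{180DG}{\mu R}T^{-s/p},\qquad\rho_t:=\frac{\rho T}t,\qquad a_t:=\frac{36\rho_t}{Rt},\qquad\lambda_t:=\frac{a_t}{2\eta_t}=\frac{\mu\rho\rho_t}{10D^2},$$
$$u_t:=-\frac{Rx_t}{\max\{\rho_t,\|x_t\|\}}\in K,\qquad W_t:=h_t+\lambda_t\|z_{t+1}-u_t\|^2,\qquad M_t:=W_t-\mathbb E_tW_t.$$

*Step 1: drift.* Let $t\ge2$. Since $\beta_{t-1}=1/(1+a_t)$, we have $x_t-x_{t-1}=a_t(z_t-x_t)$. Convexity gives $h_t-h_{t-1}\le a_t\langle\nabla f(x_t),z_t-x_t\rangle$. Adding $\lambda_t$ times Lemma 2.1 yields
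$$\mathbb E_tW_t\le h_{t-1}+\lambda_t\|z_t-u_t\|^2-a_t\langle\nabla f(x_t),x_t-u_t\rangle+a_tE_0\eta_t^s.$$
We bound the last three terms in turn.

The map $x\mapsto x/\max\{\rho_t,\|x\|\}$ is $1/\rho_t$-Lipschitz. Replacing $\rho_t$ by $\rho_{t-1}$ changes its value by at most $1-\rho_t/\rho_{t-1}=1/t$. Hence $\|u_t-u_{t-1}\|\le Ra_tD/\rho_t+R/t\le37D/t$. As $\lambda_t$ decreases,
$$h_{t-1}+\lambda_t\|z_t-u_t\|^2\le W_{t-1}+74\lambda_tD^2/t\le W_{t-1}+8\mu\rho_t^2/t.$$

If $h_t\ge\mu\rho_t^2$, then (9) gives $\langle\nabla f(x_t),x_t\rangle\ge\mu\max\{\rho_t,\|x_t\|\}^2$. In that case
$$a_t\langle\nabla f(x_t),x_t-u_t\rangle\ge a_t\mu R\rho_t=36\mu\rho_t^2/t.$$

Finally, $E_0\eta_t^s=DG\,T^{-s/p}(T/t)^s\le\mu R\rho_t/180$, so $a_tE_0\eta_t^s\le\mu\rho_t^2/t$.

Since $\rho_{t-1}^2-\rho_t^2\le6\rho_t^2/t$, these estimates show that
$$h_t\ge\mu\rho_t^2\quad\Longrightarrow\quad W_t\le W_{t-1}-3\mu(\rho_{t-1}^2-\rho_t^2)+M_t.\tag{13}$$

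*Step 2: the last time below the threshold.* We have $h_1\le G^2/(2\mu)<\mu\rho_1^2$. Let $k\le T$ be the last index with $h_k<\mu\rho_k^2$. Then $W_k\le2\mu\rho_k^2$. Summing (13) over $k<t\le T$ gives the pathwise bound
$$h_T\le3\mu\rho^2+\max_{1\le k\le T}\big(S_k-\mu\rho_k^2\big),\qquad S_k:=\sum_{t=k+1}^TM_t.\tag{14}$$

*Step 3: concentration.* We have $|M_t|\le\lambda_tD^2\le\mu\rho^2T/t$. By Lemma 2.1,
$$\mathbb E_tM_t^2\le4\lambda_t^2D^2\,\mathbb E_t\|z_{t+1}-z_t\|^2\le4\lambda_t^2D^4\,\frac{T^s}{t^p}\le\frac{\mu^2\rho^4T^3}{t^4}.$$
For each $i\ge0$ with $2^i\le T$, put $y_i:=T/2^i$. Lemma 2.2(ii) applies to $(M_t)_{2^i<t\le T}$ with $v=\mu\rho^2y_i^{3/2}$.

For $2^i\le k<2^{i+1}$, the sum $S_k$ is a difference of two partial sums of this sequence, and $\rho_k^2\ge\rho^2y_i^2/4$. Let $Z_i$ be the maximum of $S_k-\mu\rho_k^2$ over these $k\le T$. For $\ell\ge0$,
$$\mathbb P(Z_i\ge\mu\rho^2\ell)\le2\exp\Big(-\frac{\ell+y_i^2/4}{8y_i^{3/2}}\Big).$$
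Integrating over $\ell$ and using (14),
$$\mathbb Eh_T\le\mu\rho^2\Big(3+16\sum_iy_i^{3/2}e^{-\sqrt{y_i}/32}\Big).$$
The numbers $y_i\ge1$ form a geometric progression with ratio $1/2$, so the sum is bounded by an absolute constant. Substituting the value of $\rho$ proves the theorem. ∎

### B.4 Proof of Proposition 3.4

**Part (i).** By Lemma B.1 we may work on $[-1,1]$. Take $f(x)=2x+x^2/2$ and $x_1=0$, so that $f(x)-f^\star\ge x+1$. Let $J_t$ be independent Bernoulli variables with means $q_t:=\hat\eta_t^p/8$, and set
$$g_t:=f'(x_t)+8(q_t-J_t)/\hat\eta_t.$$
The $p$-th moment of the noise is bounded by an absolute constant. We always have $g_t\le4$. If $J_t=1$, then $g_t\le-4/\hat\eta_t$ and $z_{t+1}=1$.

If $t$ is early, then $z_t\ge-1/4$. Otherwise, by (4) and Hölder's inequality, some $k\in I_t$ has $J_k=1$ with probability at least $\frac12\sum_{k\in I_t}q_k\ge cT^{-s}$. On that event $z_t\ge3/4$. Thus $\mathbb E[z_t+1]\ge cT^{-s}$ for every $t\le T$, and averaging with the weights $v_t$ proves (i).

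**Part (ii).** For $M\ge1$, let $J_t$ be i.i.d. Bernoulli with mean $q:=M^{-p}$, and set $g_t:=x_t+M(q-J_t)$. Then $\sigma\le2$ and $g_t\le2-MJ_t$.

Write $\eta_tm_t=\sum_ja_{tj}g_j$ with deterministic $a_{tj}\ge0$, and put $A_t:=\sum_ja_{tj}$. We always have $x_{t+1}\ge x_t-2A_t$. If $\sum_{t<T}A_t\le1/4$, then $x_T\ge1/2$ and we are done.

Otherwise let $k$ be the largest index with $A:=\sum_{k\le t<T}A_t>1/4$. The numbers $\pi_j:=A^{-1}\sum_{k\le t<T}a_{tj}$ sum to one. Suppose that $J_j=1$ for some $j$ with $M\pi_j\ge10$. Then $\sum_{k\le t<T}\eta_tm_t\le-8A<-2$, so one of $x_{k+1},\dots,x_T$ equals $1$. By the maximality of $k$, this implies $x_T\ge1/2$.

Since $\sum_{i\le T}i^{-1/p}\le\frac psT^{s/p}$, there is an $i$ such that the $i$-th largest $\pi_j$ is at least $\pi_\star:=\frac sp\,i^{-1/p}T^{-s/p}$. Choose $M:=10/\pi_\star$. Then $iq=(s/(10p))^pT^{-s}\le1$, and
$$\mathbb P(x_T\ge1/2)\ge1-(1-q)^i\ge iq/2\ge cT^{-s}.\qquad∎$$
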